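# Optimal Regret for Multi-agent Bandits with Stochastic Sharable Arm Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Mo, Lian, Wang and Chen introduced a bandit model in which $K$ players share $M$ arms that receive random numbers of requests. Their distributed algorithm has regret $O(\ln T)$ when it is tuned with the horizon $T$ and a reward gap. We give one distributed algorithm that needs neither, runs on anonymous players, and is optimal in two senses. First, its regret is $(C^*+o(1))\ln T$ on every instance, where $C^*$ is the best constant that even a centralized learner can achieve. The regret is bounded whenever each arm is used by some optimal profile. Second, at every horizon its regret is $O\big(\sqrt{MKT}+K\sqrt{T\ln(e+Md/K)}\big)$, where $d$ is the largest possible number of requests at an arm, truncated at $K$. This bound has no additive coordination term. A centralized lower bound shows that the algorithm is minimax optimal up to an absolute constant whenever $K\le Md/2$.

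## 1 Introduction

In the model of Xie et al. [1], an arm is a pickup location and a player is a driver. Requests arrive at random, and each player serves at most one request per round. The numbers of requests and of players at every arm are published after each round, but rewards stay private.

The main theorem of [1, Theorem 5] bounds the regret of an explore then commit algorithm. Its leading term has order
$$\frac{K\ln T}{\gamma^2\min_m c_m}.\tag{1}$$
Here $\gamma$ is a gap between marginal rewards, and $c_m\le 1/M$ is the probability that a given player is served at arm $m$ under uniform exploration. The algorithm needs $T$, $\gamma$ and the $c_m$ to set its exploration length. Much of this exploration is unnecessary, as the following example shows.

**Example 1.** Three arms have Bernoulli rewards with means $0.8$, $0.6$ and $0.3$. Each receives one or two requests with equal probability. The first two players at these arms add $(0.8,0.4)$, $(0.6,0.3)$ and $(0.3,0.15)$ to the total reward.

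For $K=3$ the optimal profile is $(2,1,0)$. Playing it reveals everything except the reward of arm 3. Our results give the optimal regret as $(0.1/\mathrm{kl}(0.3,0.4)+o(1))\ln T\approx4.6\ln T$. For $K=4$ both $(2,2,0)$ and $(2,1,1)$ are optimal, and our algorithm has bounded regret.

Two demands conflict. For the best worst-case rate, the players should pool their samples often. For the best constant in front of $\ln T$, and even more for bounded regret, pooling must eventually cost almost nothing. Yet the players cannot simply stop pooling, because a tie can never be told apart from a very small gap. *Can one algorithm meet both demands? Can anonymous players attain the centralized rate at every horizon, including horizons too short to assign identities?* We answer both questions positively. Our contributions are:

- **Exact instance-dependent regret.** We replace (1) by $(C^*+o(1))\ln T$ and show that $C^*$ is optimal. This holds for arbitrary rewards in $[0,1]$ and arbitrary ties. A finite-time version has a logarithmic term only for the arms that no optimal profile uses.
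- **Minimax regret with no coordination term.** The same algorithm has regret $O(\sqrt{MKT}+K\sqrt{T\ln(e+Md/K)})$ for all $M\ge2$, $K$, $d$ and $T$. For $K\le Md/2$, decentralization, anonymity and an unknown horizon together cost only an absolute constant factor.

## 2 Related Work

**Multi-player MAB with collision.** Signalling through collisions is due to Lugosi and Mehrabian [2] and Boursier and Perchet [3]. Wang et al. [4] attain the centralized asymptotic constant of Anantharam et al. [5] by letting a leader do all the exploration. We borrow their leader.

**MAB with sharable arms.** Wang, Xie and Lui [6,7] and Hu and Pacchiano [8] study hidden deterministic capacities, which is a different feedback model. Chen and Xie [9] study stochastic capacities with a central decision maker. Xie et al. [10] extend that centralized model to priorities and to capacities observed only at pulled arms. For unit priorities, their upper bounds have leading terms $O(K\sqrt{MT\ln KT})$ and $O(MK^2\Delta^{-1}\ln KT)$, where $\Delta$ is the utility gap. Their worst-case lower bound is $\Omega(\sqrt{MKT})$. For the distributed model, (1) is the best published bound we know.

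**Optimal single-player algorithms.** We use the MOSS index of Audibert and Bubeck [11], and the divergence $\mathcal K_{\inf}$ of Burnetas and Katehakis [12] in the dual form of Honda and Takemura [13]. Garivier et al. [14] achieve minimax and asymptotic optimality together for one player. Our sequential test uses the wealth of Cover's universal portfolio [15], as Orabona and Jun [16] do.

**Summary of difference.** In the model of [1], our distributed bounds improve the leading terms of both (1) and the centralized bounds of [10]. We do not treat the priorities or the weaker feedback of [10]. The improvement rests on three devices:

- Anonymous players pool a whole batch of samples with at most one deviation each. This is a form of pulse-position modulation.
- Growing caps on optimistic loads keep a batched MOSS rule free of extra logarithms.
- All signals are eventually sent by moving between optimal profiles, so they cost nothing.

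## 3 Platform Model and Problem Formulation

### 3.1 The platform model

There are $M\ge2$ arms and $K\ge1$ players. In round $t$, arm $m$ receives $D_{t,m}\in\{1,\dots,d_{\max}\}$ requests, with a law that does not depend on $t$. Each request carries a reward drawn from a law $\nu_m$ on $[0,1]$ with mean $\mu_m$. All these variables are independent.

Each player pulls one arm, and $n_{t,m}$ denotes the number of players at arm $m$. A uniformly random set of $n_{t,m}\wedge D_{t,m}$ of them is served, where $\wedge$ denotes the minimum. A player sees whether it was served and sees its own reward. The vectors $\boldsymbol n_t$ and $(D_{t,m})_m$ are then published.

The players know $M$, $K$ and $d_{\max}$. They run the same program with private randomness and have no identities. As in the consensus step of [1], they can inform each other only through the published loads. Put
$$d=d_{\max}\wedge K,\qquad h=\ln(e+Md/K),\qquad H=\lceil M/K+h\rceil\le 2M.$$
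If no bound on the number of requests is known, take $d=K$. The letter $C$ denotes positive absolute constants, and $\ln^+x=\ln\max\{1,x\}$.

### 3.2 Online learning problem

Let $P_{m,j}=\mathbb P[D_{t,m}\ge j]$, and let $g_m(x)=\mathbb E[x\wedge D_{t,m}]$ for $x\ge0$. The function $g_m$ is concave, nondecreasing and 1-Lipschitz, with $g_m(0)=0$.

A *profile* is a vector $\boldsymbol n$ of nonnegative integers with sum $K$. Its reward is $U(\boldsymbol n)=\sum_m\mu_mg_m(n_m)$. With $U^*=\max U$, the regret is
$$R_T=\sum_{t=1}^T\mathbb E[U^*-U(\boldsymbol n_t)]\le KT.$$

A *slot* is a pair $(m,j)$ with $1\le j\le K$. Its value is $v_{m,j}=\mu_mP_{m,j}$, and $\boldsymbol n$ *occupies* it if $j\le n_m$. Values are nonincreasing in $j$, and $v_{m,1}=\mu_m$. As observed in [1], $U(\boldsymbol n)$ is the total value of the occupied slots.

Let $\lambda$ be the $K$-th largest slot value. Let $\gamma$ be the smallest nonzero $|v_{m,j}-\lambda|$, with $\gamma=1$ if there is none. Define
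$$C^*=\sum_{m:\,\mu_m<\lambda}\frac{\lambda-\mu_m}{\mathcal K_{\inf}(\nu_m,\lambda)},\qquad c=\min_m\frac{g_m(K/M)}K .$$
Here $\mathcal K_{\inf}(\nu,\lambda)$ is the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean above $\lambda$. It is infinite if $\lambda=1$.

We have $1/\max\{M,K\}\le c\le1/M$. Since $c_m=\mathbb E\,g_m(\mathrm{Bin}(K,1/M))/K$, Jensen's inequality gives $c\ge\min_mc_m$.

## 4 The Offline Optimization Problem

### 4.1 The set of optimal profiles

A *box* is a pair of integer vectors $0\le\underline{\boldsymbol n}\le\overline{\boldsymbol n}\le K$ with $\sum_m\underline n_m<K\le\sum_m\overline n_m$. It *contains* the profiles that lie between the two vectors. The *full box* has $\underline n_m=0$ and $\overline n_m=K$. The *optimal box* has
$$\underline n^*_m=|\{j:v_{m,j}>\lambda\}|,\qquad \overline n^*_m=|\{j:v_{m,j}\ge\lambda\}|.$$

**Lemma 1.** *Every profile satisfies*
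$$U^*-U(\boldsymbol n)=\sum_{\text{occupied}}(\lambda-v_{m,j})^++\sum_{\text{unoccupied}}(v_{m,j}-\lambda)^+.$$
*The optimal box contains exactly the optimal profiles.*

The *plan* of a box is the pair $(\boldsymbol n,i)$, where $\boldsymbol n$ is its lexicographically first profile and $i$ is the first arm with $n_i>\underline n_i$. For the optimal box, $v_{i,n_i}=\lambda$. Moving one player from $i$ to an empty arm $m$ then costs exactly $\lambda-\mu_m$.

### 4.2 Committing to a profile

Anonymous players approach a common target $\boldsymbol n$ by the rule of [1, Algorithm 2]. The *deficit* of arm $m$ is $n_m$ minus the number of players committed to it. Committed players stay where they are. Each uncommitted player picks an arm with probability proportional to its deficit. The newcomers at an arm all commit if their number is at most its deficit.

**Lemma 2.** *Start with no player committed. After $s$ rounds, the expected deficit of arm $m$ is at most $(1-1/e)^sn_m$.*

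Lemma 2 controls each arm separately, so we may stop the rule before it finishes.

At large horizons we also use ranks. While $k$ players are unranked, each of them pulls arm 2 with probability $1/k$, and all other pulls go to arm 1. A player alone on arm 2 takes the next rank. Each round succeeds with probability $(1-1/k)^{k-1}\ge1/e$, so ranking takes at most $eK$ rounds in expectation.

Ranked players can form any public profile at once, with a prescribed player on a prescribed occupied arm. The player of rank 1 is the *leader*.

## 5 Online Learning Algorithm

The algorithm runs in epochs $r=1,2,\dots$ with parameters
$$L_r=2^r,\qquad Q_r=L_rH,\qquad \tau_r=L_r^2H,\qquad \ell_r=\ln(r^2\tau_r).$$
We drop the subscript within an epoch. Let $r_1$ be the first epoch with $L_r\ge4K^2$. Then $Q_r\ge4MK$ for $r\ge r_1$.

### 5.1 Screening Phase

Screening is done by ranked players and updates a public box. A *visit* is a pull by the leader, in step 3 below, of an arm that the plan leaves empty. The leader is then alone there and is always served.

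Let $X_{m,1},X_{m,2},\dots$ be the rewards of the visits to arm $m$, counted over all epochs. For $\theta<1$ define
$$W_{m,s}(\theta)=\int_0^1\prod_{j=1}^s\Big(1-\beta+\beta\,\frac{1-X_{m,j}}{1-\theta}\Big)\,d\beta .$$
This is nondecreasing in $\theta$. A large value is evidence that $\mu_m<\theta$.

**Algorithm 1: Screen.** Let $(\boldsymbol n,i)$ be the plan of the current box. Put $w_m=\lceil Q(n_m/K+1/M)\rceil$.

1. For each $m$ with $n_m>0$, play $\boldsymbol n$ for $w_m$ rounds with the leader on $m$.
2. The leader computes the following.
   - $S$ is the minimum of $\lceil Q/M\rceil$ and the numbers of rewards it received in the windows of step 1, and $a=\sqrt{\ell/\max\{S,1\}}$.
   - $\hat P_{m,j}$ is the empirical version of $P_{m,j}$ from the first $Q$ rounds of step 1.
   - $\hat\mu_m$ is the mean of its first $S$ rewards from arm $m$ in this call, once it has them, and is $0$ if $S=0$.
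   - $\hat v_{m,j}=\hat\mu_m\hat P_{m,j}$ and $\theta_r=\min_{m:\,n_m>0}\hat v_{m,n_m}-2a$.
3. For each $m$ with $n_m=0$, spend $w_m$ rounds as follows. The other players form $\boldsymbol n-\boldsymbol e_i$. The leader visits $m$ if it has made fewer than $S$ visits in this window and $W_{m,s}(\theta_r)<e^\ell$, where $s$ counts all its previous visits to $m$. Otherwise it pulls $i$. Arm $m$ is *rejected* for this epoch if the window has fewer than $S$ visits.
4. Let $\hat\lambda$ be the $K$-th largest $\hat v_{m,j}$ over the unrejected arms. For these arms the new box has
$$\underline n_m=|\{j:\hat v_{m,j}>\hat\lambda+4a\}|,\qquad\overline n_m=|\{j:\hat v_{m,j}\ge\hat\lambda-4a\}|.$$
Rejected arms get $\underline n_m=\overline n_m=0$.
5. Play $\boldsymbol n$ for one round with the leader on $i$, except that the leader moves to another arm if the box has changed. In that case it then sends the new box in $2M\lceil\log_2(K+1)\rceil$ bits, by pulling arm 1 or 2 while the others pull arm 1.

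Step 4 always produces a box. A call lasts at most $2Q+M+1+2MK\le3Q$ rounds.

**Lemma 3.** *For $r\ge r_1$ there is an event $E_r$ of probability at least $1-5Me^{-\ell_r}$ on which:*

1. *The new box contains every optimal profile.*
2. *If $8a<\gamma$, the new box is the optimal box.*
3. *If the old box was the optimal box, then $\theta_r\ge\lambda-4a$.*

*Moreover, $\mathbb P[S<cQ/2]\le Me^{-cQ/8}$.*

Lemma 3 says that screening is safe in every epoch and exact in late epochs.

### 5.2 Pooling Phase

The players next learn within the box, in *batches* of $4L$ rounds. Each batch has a public target $\boldsymbol n$ and a *collection window* of $L$ rounds in which nobody moves.

A player who receives reward $X$ in this window draws a Bernoulli$(X)$ *sample*. Its *score*, an integer in $\{0,\dots,L\}$, is the sum of its samples. The number $N'_m$ of new samples of arm $m$ can be computed from the published loads and requests. Only their sum has to be sent.

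**Anonymous batch.**

1. Run the rule of Section 4.2 afresh for $L$ rounds. Every player then keeps its last arm as its seat.
2. Collect for $L$ rounds.
3. In the next $L$ rounds, a player with seat $m\ne1$ and score $s\ge1$ moves to arm 1 in the $s$-th round only.
4. In the last $L$ rounds, the players seated at arm 1 do the same, moving to arm 2.

In the reporting window of arm $m$, the drop in its load in round $s$ equals the number of its players with score $s$. Hence everyone learns the sum of the scores at every arm.

**Ranked batch** (for $L\ge4K^2$ and a box with at least two profiles). Choose arms $m\ne m'$ by a fixed rule so that $\boldsymbol n-\boldsymbol e_m+\boldsymbol e_{m'}$ is in the box. Any step from $\boldsymbol n$ toward another profile of the box will do.

1. Form $\boldsymbol n$ by rank and collect for $L$ rounds.
2. The players in turn send their scores as two digits in base $\sigma=\lfloor\sqrt L\rfloor+1$. Each digit uses $\sigma$ rounds of $\boldsymbol n$ with the sender on $m$. The sender moves to $m'$ in the one round that encodes the digit.
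3. Step 2 takes $2K\sigma\le2L$ rounds. Play $\boldsymbol n$ for the rest of the batch.

Seats in step 1 are public, so everyone again learns the sum at every arm. *A ranked batch never leaves the box.*

**Lemma 4.** *For either kind of batch, conditionally on the past,*
$$\mathbb E\sum_{t\in\text{batch}}\big(U(\boldsymbol n)-U(\boldsymbol n_t)\big)\le6K,\qquad \mathbb E[N'_m\wedge Lq]\ge\frac Le\,g_m(n_m\wedge q)\quad\text{for all }m\text{ and }q\ge1 .$$

Thus the cost of a batch relative to its target does not grow with $L$.

**Algorithm 2: Pool.** If the box contains a single profile, play it for $4\tau$ rounds. Otherwise put $\varepsilon=\sqrt{M/(K\tau)}<1$ and $q_0=\lceil K/M\rceil$, and run $Q$ batches. Before each batch, all players compute the following from the earlier batches of this call.

1. The number $N_m$ and the mean $\bar Y_m$ of the pooled samples of arm $m$.
2. The index and the cap
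$$u_m=1\wedge\Big(\bar Y_m+\sqrt{\ln^+\!\big(1/(\varepsilon^2N_m)\big)/N_m}\Big),\qquad q_m=\lfloor q_0+N_m/L\rfloor,$$
with $u_m=1$ if $N_m=0$.
3. The empirical version $\hat g_m$ of $g_m$, from all published requests. In the first batch, $\hat g_m(x)=x\wedge1$.
4. The target, which maximizes $\sum_mu_m\hat g_m(n_m\wedge q_m)$ over the box, with a fixed tie-breaking rule.

The objective is separable and concave, so the target can be found greedily.

**Theorem 1.** *Over its $4\tau$ rounds, Algorithm 2 has expected regret at most $CKQ$ against the best profile in the box.*

Since $Q=\sqrt{\tau H}$, Theorem 1 gives the desired worst-case rate within one epoch.

### 5.3 Putting Them Together and Regret Analysis

**Algorithm 3.** Start with the full box. For $r=1,2,\dots$:

1. If $r<r_1$, run Pool with anonymous batches.
2. If $r=r_1$, assign ranks.
3. If $r\ge r_1$, run Screen, and then run Pool on the new box with ranked batches.

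**Theorem 2.** *On every instance, Algorithm 3 has the following guarantees.*

*(a) For every $T$,*
$$R_T\le C\Big(\sqrt{MKT}+K\sqrt{T\ln(e+Md/K)}\Big).$$

*(b) For every $T$,*
$$R_T\le C\Big(\sum_{m:\,\mu_m<\lambda}\frac{\ln T}{\lambda-\mu_m}+\frac{K\ln(MK/\gamma)}{c\gamma^2}+MK^3\Big).$$

*(c) $\limsup_{T\to\infty}R_T/\ln T\le C^*$.*

In (b), the coefficient of (1) multiplies $\ln(MK/\gamma)$ instead of $\ln T$. The sum is empty exactly when each arm is used by some optimal profile, and the regret is then bounded. The gap-free term $MK^3$ is larger than the corresponding term $MK^2$ in [1]. No such term appears in (a).

## 6 Lower Bounds

A *centralized* policy controls all players, sees all their observations, and may know $T$. It is *consistent* if $R_T=o(T^\alpha)$ on every instance for every $\alpha>0$.

**Theorem 3.** *(a) If $K\le Md/2$, then for every $T$ and every centralized policy there is an instance with*
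$$R_T\ge C^{-1}\min\Big\{KT,\ \sqrt{MKT}+K\sqrt{T\ln(e+Md/K)}\Big\}.$$
*(b) Every consistent centralized policy has $\liminf_{T\to\infty}R_T/\ln T\ge C^*$ on every instance.*

The condition in (a) always holds if $d_{\max}\ge K$. It also holds in all the experiments of [1]. Some condition is needed, because for $K\ge Md_{\max}$ a centralized policy can serve every request.

Theorems 2 and 3 show that $R_T/\ln T\to C^*$ for Algorithm 3. When $\lambda<1$, they also show that a consistent policy can have bounded regret if and only if $\min_m\mu_m\ge\lambda$.

## 7 Conclusion

One distributed algorithm, with no knowledge of the horizon or the gaps, attains the exact asymptotic regret in the model of [1]. For $K\le Md/2$ it also attains the centralized minimax rate at every horizon. For $K>Md/2$ all our upper bounds still hold, but we do not determine the minimax rate.

## Appendix A: Technical Proofs

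Besides the inequalities of Hoeffding, Chernoff, Ville, Pinsker and Bretagnolle–Huber, we use three published facts.

**(F1)** [17] An empirical distribution function from $s$ IID samples has uniform error above $x$ with probability at most $2e^{-2sx^2}$.

**(F2)** Let $\bar Y_s$ be the running means of IID variables in $[0,1]$ with mean $\mu$. For $x>0$, $s_0\ge1$ and $\varepsilon\in(0,1)$,
$$\mathbb P[\exists s\ge s_0:\bar Y_s\ge\mu+x]\le e^{-2s_0x^2},$$
$$\mathbb P\Big[\exists s\ge1:\bar Y_s+\sqrt{\ln^+(1/(\varepsilon^2s))/s}\le\mu-x\Big]\le4\varepsilon^2/x^2.$$
The first is the maximal form of Hoeffding's inequality. The second is [18, Lemma 9.3] applied to $2(Y-\mu)$.

**(F3)** [13] Let $X\sim\nu$ take values in $[0,1]$, and put $\kappa(\beta,\theta)=\mathbb E\ln\big(1-\beta+\beta\frac{1-X}{1-\theta}\big)$. If $\mathbb EX<\lambda<1$, then $\mathcal K_{\inf}(\nu,\lambda)=\max_{\beta\in[0,1]}\kappa(\beta,\lambda)$.

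### A.1 Proof of Lemma 1

Let $G(\boldsymbol n)$ be the right side of the identity. Exactly $K$ slots are occupied, so
$$U(\boldsymbol n)=K\lambda+\sum_{m,j}(v_{m,j}-\lambda)^+-G(\boldsymbol n).$$
Values are nonincreasing in $j$. Hence $G(\boldsymbol n)=0$ exactly when $\underline{\boldsymbol n}^*\le\boldsymbol n\le\overline{\boldsymbol n}^*$. Such a profile exists because $\sum_m\underline n^*_m<K\le\sum_m\overline n^*_m$. ∎

### A.2 Proof of Lemma 2

Suppose $N$ players are uncommitted and an arm has deficit $k$. The deficits sum to $N$. If $k=0$ or $k=N$, the next deficit is zero. Otherwise the number of newcomers is $J\sim\mathrm{Bin}(N,k/N)$, and the expected number who commit is
$$\mathbb E[J\mathbb 1\{J\le k\}]=k\,\mathbb P[\mathrm{Bin}(N-1,k/N)\le k-1]=k\,\mathbb P[B>k/N].$$
Here $B\sim\mathrm{Beta}(k,N-k)$ is the $k$-th smallest of $N-1$ uniform variables, and $\mathbb EB=k/N$.

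The density of $B$ is log-concave, hence so is its survival function $\bar F$. Jensen's inequality gives $\ln\bar F(\mathbb EB)\ge\mathbb E\ln\bar F(B)=-1$, which is Grünbaum's inequality in one dimension. So the expected next deficit is at most $(1-1/e)k$. Iterating proves the lemma. ∎

### A.3 Proof of Lemma 3

Draw the leader's reward sequences in advance, so that $\hat\mu_m$ is defined for rejected arms too. Let $E_r$ be the event that, for every arm $m$:

- $|\hat\mu_m-\mu_m|\le a$;
- $\max_j|\hat P_{m,j}-P_{m,j}|\le\sqrt{\ell/Q}$, which is at most $a$;
- $\sup_sW_{m,s}(\mu_m)<e^\ell$, if $\mu_m<1$.

Given the past, $S$ depends only on the requests and allocations of step 1. It is therefore independent of the rewards averaged in $\hat\mu_m$. By Hoeffding's inequality the first condition fails with probability at most $2e^{-2\ell}$. If $S=0$ it holds because $a\ge1$.

The second condition fails with probability at most $2e^{-2\ell}$ by (F1). The sequence $W_{m,s}(\mu_m)$ is a nonnegative martingale starting at 1. So the third fails with probability at most $e^{-\ell}$ by Ville's inequality. A union bound gives the stated probability.

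Now work on $E_r$, where $|\hat v_{m,j}-v_{m,j}|\le2a$. Let $v_{\min}$ be the smallest value occupied by the plan. Then
$$v_{\min}-4a\le\theta_r\le v_{\min}\le\lambda.$$
For the optimal box $v_{\min}=\lambda$, which proves claim 3.

No arm with $\mu_m\ge\lambda$ is rejected. Indeed, if $\mu_m<1$ then $W_{m,s}(\theta_r)\le W_{m,s}(\mu_m)<e^\ell$, and if $\mu_m=1$ then $W_{m,s}(\theta_r)\le1$. So every slot of value at least $\lambda$ takes part in step 4, and $|\hat\lambda-\lambda|\le2a$. On unrejected arms we get
$$|(\hat v_{m,j}-\hat\lambda)-(v_{m,j}-\lambda)|\le4a.$$
This gives $\underline{\boldsymbol n}\le\underline{\boldsymbol n}^*$ and $\overline{\boldsymbol n}\ge\overline{\boldsymbol n}^*$, with equality in both if $8a<\gamma$. Claims 1 and 2 follow.

Finally, the number of rewards the leader receives from an occupied arm $m$ is binomial. By concavity its mean is
$$w_m\frac{g_m(n_m)}{n_m}\ge\frac QK\Big(n_m+\frac KM\Big)\frac{g_m(n_m)}{n_m}\ge\frac QK\,g_m\Big(n_m+\frac KM\Big)\ge cQ.$$
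Also $\lceil Q/M\rceil\ge cQ$. Chernoff's bound and a union bound finish the proof. ∎

### A.4 Proof of Lemma 4

For any two profiles, $U(\boldsymbol n)-U(\boldsymbol n')\le\sum_m(n_m-n'_m)^+$. A ranked batch has $2K$ single moves, so it loses at most $2K$.

For an anonymous batch put $\rho=1-1/e$. By Lemma 2, the first $L$ rounds lose at most $K\sum_{s\ge1}\rho^s\le2K$ in expectation. The remaining deficits lose at most $3LK\rho^L\le3K$. The signals lose at most $K$.

Let $\tilde n_m$ be the load of arm $m$ during collection. Then $N'_m\wedge Lq\ge\sum_t(\tilde n_m\wedge q\wedge D_{t,m})$, where the sum runs over the window. The right side has expectation $L\,\mathbb Eg_m(\tilde n_m\wedge q)$.

There is nothing to prove if $n_m=0$. Otherwise, concavity of $x\mapsto g_m(x\wedge q)$ gives
$$g_m(\tilde n_m\wedge q)\ge\frac{\tilde n_m\wedge n_m}{n_m}\,g_m(n_m\wedge q).$$
The fraction equals 1 in a ranked batch. In an anonymous batch its expectation is at least $1-\rho^L\ge1/e$ by Lemma 2. ∎

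### A.5 Proof of Theorem 1

Assume the box contains at least two profiles. Let $\boldsymbol n^*$ be a best one, and put $d_m=n^*_m\wedge d$.

**Step 1: one batch.** Let $\boldsymbol n$ be the target and put $x_m=g_m(n_m\wedge q_m)$. Let $Z_m$ be the uniform error of the request distribution function that defines $\hat g_m$. Then $|\hat g_m(j)-g_m(j)|\le(j\wedge d)Z_m$ for integers $j\le K$. Put
$$V=\max\Big\{\sum_m\omega_mZ_m:\ 0\le\omega_m\le d,\ \sum_m\omega_m\le K\Big\}.$$

Call arm $m$ *saturated* if $n_m\ge q_m$. Let $f_m(j)=j\wedge q_m$ for saturated arms and $f_m(j)=j$ for the others. Define
$$\Phi(\boldsymbol n')=\sum_mu_m\hat g_m(f_m(n'_m)).$$
This agrees with the algorithm's objective at $\boldsymbol n$ and at every profile obtained from $\boldsymbol n$ by moving one player. So no single move within the box increases $\Phi$.

It follows that $\boldsymbol n$ maximizes $\Phi$ over the box. To see this, take another profile of the box and pair the units it removes from $\boldsymbol n$ with the units it adds. Each pair of arms is a feasible single move from $\boldsymbol n$. By concavity, the total change in $\Phi$ is at most the sum of the changes under these single moves.

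Replacing $\hat g_m$ by $g_m$ in $\Phi(\boldsymbol n^*)\le\Phi(\boldsymbol n)$ gives
$$\sum_mu_mg_m(f_m(n^*_m))\le\sum_mu_mx_m+2V.$$
The difference $g_m(n_m^*)-g_m(f_m(n_m^*))$ vanishes unless $m$ is saturated and $q_m<d_m$. In that case it is at most $g_m(d_m)\le(d_m/q_m)x_m$. Since $\sum_m\mu_mx_m\le U(\boldsymbol n)$, we obtain
$$U(\boldsymbol n^*)-U(\boldsymbol n)\le A_1+A_2+A_3+2V,\tag{2}$$
where
$$A_1=\sum_mn_m^*(\mu_m-u_m)^+,\quad A_2=\sum_m(u_m-\mu_m)^+x_m,\quad A_3=\sum_m\mathbb 1\{q_m<d_m\}\frac{d_m}{q_m}x_m.$$

Below, $\sum_b$ runs over the $Q$ batches, and $LQ=\tau$. Put $y_m=N'_m\wedge Lq_m$. Lemma 4 gives
$$Lx_m\le e\,\mathbb E[y_m\mid\text{past}].\tag{3}$$
The pooled samples of arm $m$ form an initial segment of an IID Bernoulli$(\mu_m)$ sequence. Write $u_m(s)$ for the index computed from its first $s$ terms.

**Step 2: underestimation.** Integrating the second bound of (F2) gives $\mathbb E\sup_s(\mu_m-u_m(s))^+\le4\varepsilon$. Hence
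$$L\sum_b\mathbb EA_1\le4\varepsilon K\tau=4\sqrt{MK\tau}.$$

**Step 3: overestimation.** By (3) and $\sum_mx_m\le K$,
$$L\sum_b\mathbb EA_2\le\varepsilon K\tau+e\sum_m\mathbb E\sum_b(u_m-\mu_m-\varepsilon)^+y_m.$$
We have $y_m\le N_m'$ and $y_m\le Lq_0+N_m$. Group the batches by their starting value of $N_m$. In each group, use the second inequality for the last batch and the first for the others. This shows:

- The batches with $N_m<Lq_0$ have total $y_m$ at most $3Lq_0$.
- The other batches with $2^k\le N_m<2^{k+1}$ have total $y_m$ at most $5\cdot2^k$.

Integrating the first bound of (F2) gives
$$\mathbb E\sup_{s\ge2^k}(u_m(s)-\mu_m-\varepsilon)^+\le2^{-k/2}\psi(2^k\varepsilon^2),\qquad\psi(z)=\sqrt{\ln^+(1/z)}+e^{-z}.$$
The sum of $\sqrt z\,\psi(z)$ over any geometric sequence of ratio 2 is at most an absolute constant. So $\sum_k2^{k/2}\psi(2^k\varepsilon^2)\le C/\varepsilon$, and
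$$L\sum_b\mathbb EA_2\le\varepsilon K\tau+CM(Lq_0+1/\varepsilon)\le C\big(\sqrt{MK\tau}+L(M+K)\big).$$

**Step 4: the caps.** Fix $m$ and put $z=q_0+N_m/L$. Then $z/2\le q_m\le z$ and $y_m/L\le z$. Since $x\le2\ln(1+x)$ on $[0,1]$,
$$\frac{y_m}{q_m}\le4L\ln\frac{z+y_m/L}z.$$
The intervals $[z,z+y_m/L)$ of different batches are disjoint. When $q_m<d_m$ they lie in $[q_0,2d_m]$. Therefore
$$\sum_b\mathbb 1\{q_m<d_m\}\frac{y_m}{q_m}\le4L\ln^+\frac{2Md}K\le8Lh.$$
By (3) and $\sum_md_m\le K$, we get $L\sum_b\mathbb EA_3\le8eKLh$.

**Step 5: the request distributions.** Batch $b\ge2$ uses $s=4L(b-1)$ request vectors. For any $x\ge0$,
$$V\le Kx+d\sum_m(Z_m-x)^+.$$
By (F1), $\mathbb E(Z_m-x)^+\le2e^{-2sx^2}/\sqrt s$. Take $x=\sqrt{h/s}$ and use $Mde^{-h}\le K$ and $h\ge1$. This gives $\mathbb EV\le3K\sqrt{h/s}$. In the first batch $V\le K$. Hence
$$L\sum_b\mathbb EV\le LK+3K\sqrt{h\tau}.$$

**Step 6: summation.** Since $M\le KH$, $h\le H$ and $\tau=L^2H$, each bound in Steps 2–5 is at most $CKLH=CKQ$. By Lemma 4, the regret is at most $6KQ$ plus $4L$ times the expected sum of (2) over the batches. ∎

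### A.6 Proof of Theorem 2

**Part (a).** We first show that the whole of epoch $r$ has expected regret at most $CKQ_r$. For $r<r_1$ this is Theorem 1. For $r\ge r_1$ there are four contributions:

- Ranking, if it takes place, costs at most $eK^2\le KQ_r$.
- Screening costs at most $3KQ_r$.
- Pooling costs at most $CKQ_r$ against the best profile in the box.
- By Lemma 3, the possibility that this profile is not optimal costs at most $4K\tau_r\cdot5Me^{-\ell_r}\le20MK\le5Q_r$.

If $T<\tau_2=16H$, then $R_T\le KT\le4K\sqrt{TH}$. Otherwise, note that epoch $r\ge2$ begins only after at least $4\tau_{r-1}=\tau_r$ rounds. The regret of each round is nonnegative, so
$$R_T\le CK\sum_{r:\,\tau_r\le T}Q_r\le2CK\sqrt{TH}.$$
Since $H\le2(M/K+h)$, part (a) follows.

**Reduction of (b) and (c) to counting visits.** Let $r_2\ge r_1$ be the first epoch such that $cQ_r\gamma^2>128\ell_r$ for all $r\ge r_2$. We have $\ell_r\le4\ln Q_r$. So this inequality holds once $Q_r\ge2A\ln A$, where $A=512/(c\gamma^2)$. Also $Q_{r_1}\le8K^2H\le16MK^2$. Hence the epochs up to $r_2$ cost at most
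$$CKQ_{r_2}\le C\Big(MK^3+\frac{K\ln(MK/\gamma)}{c\gamma^2}\Big).\tag{4}$$

Call epoch $r\ge r_2$ *good* if $E_r$ holds and $S\ge cQ_r/2$. By Lemma 3 it fails to be good with probability at most $6M/(r^2\tau_r)$. In a good epoch,
$$a\le\bar a_r:=\sqrt{2\ell_r/(cQ_r)}<\gamma/8,$$
so screening returns the optimal box.

Call epoch $r>r_2$ *regular* if epochs $r-1$ and $r$ are both good. An epoch $r>r_2$ lasts at most $7\tau_r$ rounds. So the irregular epochs cost at most $CMK\sum_rr^{-2}\le CMK$ in expectation.

In a regular epoch, the old and the new box are both the optimal box. Nothing is announced, and pooling uses only optimal profiles. The only regret comes from visits, and a visit to arm $m$ costs $\lambda-\mu_m\ge0$. Furthermore $\theta_r\ge\lambda-4\bar a_r$.

Fix an arm with $\Delta=\lambda-\mu_m>0$, and fix $\theta\in(\mu_m,\lambda)$. Let $J$ count the visits to $m$ up to time $T$ that fall in regular epochs with $\lambda-4\bar a_r\ge\theta$. We may assume $T\ge\tau_2$, since otherwise $J=0$. Every epoch begun by time $T$ has $\tau_r\le T$ and $r\le\ln T$, so
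$$\ell_r\le\ell(T):=\ln T+2\ln\ln T.$$
Each visit counted by $J$ is made at a different count $s<T$, and at that count $W_{m,s}(\theta)\le W_{m,s}(\theta_r)<e^{\ell(T)}$.

The integrand of $W_{m,s}$ is a nonnegative combination of the polynomials $\beta^k(1-\beta)^{s-k}$. Each of them has integral $1/\big((s+1)\binom sk\big)$ and is at most $1/\binom sk$. Thus, for every $\beta\in[0,1)$,
$$\ln W_{m,s}(\theta)\ge\sum_{j\le s}\zeta_j-\ln(s+1),\qquad\zeta_j=\ln\Big(1-\beta+\beta\frac{1-X_{m,j}}{1-\theta}\Big).$$
It follows that
$$\mathbb EJ\le\sum_{s=0}^{T-1}\mathbb P\Big[\sum_{j\le s}\zeta_j<\ell(T)+\ln(s+1)\Big].\tag{5}$$

**Part (b).** Take $\theta=\mu_m+\Delta/2$ and $\beta=(1-\theta)\Delta/4$. Since $\Delta\ge\gamma>8\bar a_r$, the count $J$ covers all regular epochs. The inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ gives
$$\zeta_j\ge\frac\Delta4(\theta-X_{m,j})-\frac{\Delta^2}{16}.$$
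If the first $s$ rewards have mean at most $\mu_m+\Delta/8$, then $\sum_{j\le s}\zeta_j\ge s\Delta^2/32$. The threshold in (5) is at most $4\ln T$. By Hoeffding's inequality, each term with $s\ge128\Delta^{-2}\ln T$ is therefore at most $e^{-s\Delta^2/32}$. So
$$\mathbb EJ\le1+\frac{128\ln T+32}{\Delta^2}.$$
Multiply by $\Delta$, sum over the arms, and add (4) and the cost of the irregular epochs. This proves (b).

**Part (c).** Fix $\theta\in(\mu_m,\lambda)$ and $\beta<1$ with $\kappa=\kappa(\beta,\theta)>0$, and fix $\eta\in(0,1/2)$. Since $\bar a_r\to0$, the condition $\lambda-4\bar a_r\ge\theta$ excludes only a fixed finite set of epochs. These cost $O(1)$.

For all large $s$ we have $\ln(s+1)\le\eta\kappa s$. If also $(1-2\eta)\kappa s\ge\ell(T)$, the term in (5) is at most $\mathbb P[\sum_{j\le s}\zeta_j<(1-\eta)\kappa s]$. The $\zeta_j$ are bounded and IID with mean $\kappa$, so these probabilities are summable. Hence
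$$\mathbb EJ\le\frac{\ell(T)}{(1-2\eta)\kappa}+O(1).$$

Suppose $\lambda<1$. For fixed $\beta<1$, $\kappa(\beta,\theta)\to\kappa(\beta,\lambda)$ as $\theta\uparrow\lambda$. By (F3) and concavity in $\beta$, $\sup_{\beta<1}\kappa(\beta,\lambda)=\mathcal K_{\inf}(\nu_m,\lambda)$.

If $\lambda=1$, then $\kappa(1/2,\theta)\to\infty$ as $\theta\uparrow1$, because $\mathbb P[X_{m,1}<1]>0$.

In both cases, let $T\to\infty$, then let $\eta\to0$ and optimize over $\theta$ and $\beta$. Arm $m$ contributes at most $\Delta/\mathcal K_{\inf}(\nu_m,\lambda)$ to $\limsup R_T/\ln T$. Summing over the arms proves (c). ∎

### A.7 Proof of Theorem 3

**Part (a).** We use two priors on instances. Both rely on the following estimate. Let $d'\le K'$ and $\pi=K'/(M'd')\le1/2$, and let $\xi_1,\dots,\xi_{M'}$ be IID Bernoulli$(\pi)$. For $x_m\in[0,1]$ we have $1\wedge\sum_mx_m\ge1-\prod_m(1-x_m)$. Taking $x_m=d'\xi_m/K'$ gives
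$$\mathbb E\Big[K'\wedge d'\sum_m\xi_m\Big]\ge K'\big(1-(1-1/M')^{M'}\big)\ge0.63K'.\tag{6}$$

*Unknown rewards.* Take $(M',K',d')=(M,K,d)$. Every arm receives exactly $d$ requests. Arm $m$ has Bernoulli$(\frac12+\delta\xi_m)$ rewards, where $\delta=\frac1{20}\big(1\wedge\sqrt{M/(KT)}\big)$.

Let $N_m=\sum_t(n_{t,m}\wedge d)\le dT$. We have
$$U^*=\frac K2+\delta\Big(K\wedge d\sum_m\xi_m\Big),\qquad U(\boldsymbol n)\le\frac K2+\delta\sum_m\xi_m(n_m\wedge d).$$
By (6), the average regret is at least $\delta\big(0.63KT-\sum_m\mathbb E[\xi_mN_m]\big)$.

Let $\mathbb E_0$ and $\mathbb E_1$ condition on $\xi_m=0$ and $\xi_m=1$. By the chain rule, the divergence between the corresponding joint laws of the history and the other $\xi$'s is at most $4\delta^2\mathbb E_0N_m$. Pinsker's inequality gives
$$\mathbb E_1N_m-\mathbb EN_m=(1-\pi)(\mathbb E_1N_m-\mathbb E_0N_m)\le dT\delta\sqrt{2\mathbb EN_m}.$$
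Since $\sum_mN_m\le KT$, Cauchy–Schwarz yields
$$\sum_m\mathbb E[\xi_mN_m]=\pi\sum_m\mathbb E_1N_m\le KT\big(\pi+\delta\sqrt{2KT/M}\big)\le0.58KT.$$
So some instance has
$$R_T\ge\tfrac1{400}\big(KT\wedge\sqrt{MKT}\big).\tag{7}$$
Because $Md/K\ge2$, we have $h\le Md/K$. For $d\le3$, (7) therefore proves the claim.

*Unknown requests.* Let $d\ge4$, so that $K\ge4$. Take
$$M'=M\wedge\lfloor K/2\rfloor,\qquad K'=K-M',\qquad d'=(d-1)\wedge K'.$$
Then $\pi\le1/2$ in each of the possible cases:

- If $d'=K'$, then $\pi=1/M'$ and $M'\ge2$.
- If $d'=d-1$ and $M'=M$, then $K'\le M(d-2)/2$.
- Otherwise $K'/M'\le3/2$ and $d'\ge3$.

Put $\delta=\frac1{20}\big(1\wedge\sqrt{\ln(1/\pi)/T}\big)$. Each arm $m\le M'$ has constant reward 1. It receives $1+d'$ requests with probability $\frac12+\delta\xi_m$, and one request otherwise. The other arms have reward 0 and one request.

Only the published requests carry information, and they do not depend on the actions. Filling an empty arm $m\le M'$ with a spare player never lowers $U$. So we may assume that the policy occupies all these arms. Put $\omega_m=(n_m-1)\wedge d'$ for $m\le M'$, so that $\sum_m\omega_m\le K'$. Then
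$$U^*-U(\boldsymbol n)\ge\delta\Big(\big(K'\wedge d'\textstyle\sum_m\xi_m\big)-\sum_m\omega_m\xi_m\Big).$$

Fix a round. Let $\Lambda_m$ be the likelihood ratio of the past requests at arm $m$, for $\xi_m=1$ against $\xi_m=0$. The posterior mean of $\xi_m$ is $p_m=\pi\Lambda_m/(\pi\Lambda_m+1-\pi)$. Thus
$$\mathbb E(p_m-\pi)^2=\mathbb E_0\frac{\pi^2(1-\pi)^2(\Lambda_m-1)^2}{\pi\Lambda_m+1-\pi}\le\pi^2\big((1+4\delta^2)^T-1\big)\le\pi^2(\pi^{-0.01}-1)\le0.01\pi.$$
The last step uses $x^{0.01}-1\le0.01(x-1)$. Since $\sum_m\omega_m^2\le K'd'$, Cauchy–Schwarz gives
$$\mathbb E\sum_m\omega_m\xi_m=\mathbb E\sum_m\omega_mp_m\le\pi K'+\sqrt{K'd'\cdot0.01\pi M'}\le0.6K'.$$
By (6) and $K'\ge K/2$, some instance has
$$R_T\ge0.03\,\delta K'T\ge C^{-1}\big(KT\wedge K\sqrt{T\ln(1/\pi)}\big).\tag{8}$$

Finally, $d'\ge d/2$ and $M'\ge M\wedge(K/3)$. So $Md/K\le(2/\pi)\max\{1,3M/K\}$, and hence $h\le C(\ln(1/\pi)+M/K)$. The larger of (7) and (8) proves (a).

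**Part (b).** This is the change of measure argument of [12]. If $\lambda=1$ then $C^*=0$, so assume $\lambda<1$. Fix an arm $m$ with $\mu_m<\lambda$. Form a second instance, marked by primes, by replacing $\nu_m$ with a law $\nu'$ of mean $\mu'>\lambda$ and with $\mathrm{KL}(\nu_m,\nu')<\infty$.

Let $N_m=\sum_tn_{t,m}$ and $B=\{N_m\ge T/2\}$. Lemma 1 gives $R_T\ge(\lambda-\mu_m)T\,\mathbb P[B]/2$.

In the second instance, moving one player from an occupied slot of value $\lambda$ to arm $m$ improves an originally optimal profile by $\mu'-\lambda$. So every profile with $n_m=0$ loses at least $\mu'-\lambda$. Hence $R'_T\ge(\mu'-\lambda)T\,\mathbb P'[B^c]/2$.

At most $N_m$ rewards of arm $m$ are observed. The Bretagnolle–Huber inequality and consistency give, for every $\alpha>0$,
$$\tfrac12\exp\big(-\mathbb E[N_m]\,\mathrm{KL}(\nu_m,\nu')\big)\le\mathbb P[B]+\mathbb P'[B^c]=o(T^{\alpha-1}).$$
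Letting $\alpha\to0$ and optimizing over $\nu'$ shows that $\liminf\mathbb E[N_m]/\ln T\ge1/\mathcal K_{\inf}(\nu_m,\lambda)$. By Lemma 1,
$$R_T\ge\sum_{m:\,\mu_m<\lambda}(\lambda-\mu_m)\,\mathbb E[N_m],$$
which proves (b). ∎
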